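# Completeness for topic-based communication by a single induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Velázquez-Quesada (2022): the axiom system for distributed knowledge and topic-based communication is sound and strongly complete over the class of all multi-agent relational models. Topics are arbitrary formulas and may themselves contain communication modalities. The completeness argument consists of one induction on subformulas and one explicit model. It uses no translation, complexity measure or unravelling, and it does not assume that the static logic is complete. Only the propositional facts about maximal consistent sets are imported.

## 1 Introduction

In epistemic logic (*EL*; Hintikka 1962), an agent's information is given by a relation between possible worlds. Intersecting the relations of several agents yields their *distributed knowledge* (Fagin et al. 1995). Dynamic epistemic logic (*DEL*; van Ditmarsch et al. 2007) adds modalities for operations that change these structures. In this setting, Velázquez-Quesada (2022) introduced an action in which some agents tell everybody what they know about a *topic* $\chi$. The main theorem of that paper is that its axiom system for this action is sound and strongly complete over models with arbitrary relations.

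The original proof has two layers.

- The *dynamic* layer translates each formula into one without communication modalities. Since the recursion axioms make formulas longer, the translation is controlled by a specially designed complexity ordering.
- The *static* layer is the completeness of the logic of distributed knowledge, which is quoted from the literature. The ordinary canonical model does not respect intersections, so this result is usually proved with a tree-like model.

This note replaces both layers. Suppose each formula is assigned a set of worlds in some model, so that the static truth conditions hold and provably equivalent formulas receive the same set. Call such an assignment $h$ a *labelling*. The main observation is that the axioms and rule for an action $\alpha$ say, line by line, that $\varphi\mapsto h([\alpha]\varphi)$ is a labelling of the *updated* model. An induction on subformulas then shows that every labelling coincides with truth. It remains to find a model labelled by membership in maximal consistent sets, and for this it is enough to tag each such set with a group of agents.

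Section 2 fixes the logic and states the theorem. Section 3 shows that labellings coincide with truth. Section 4 builds the model and compares the argument with earlier ones. Section 5 obtains the other completeness theorems of the original paper, and Section 6 concludes. Propositions are proved where they are stated, and the appendix assembles them into the theorems.

## 2 Basic system

The definitions in this section are those of Velázquez-Quesada (2022). Fix a finite set of agents $A\neq\emptyset$ and a countable set of atoms $P\neq\emptyset$. A *group* is a non-empty subset of $A$. The letters $G,H,K$ range over groups, while $S$ ranges over all subsets of $A$.

**Definition 1 (Model).** A *model* $M=\langle W,R,V\rangle$ consists of a non-empty set $W$, an arbitrary relation $R_i\subseteq W\times W$ for each $i\in A$, and a valuation $V:P\to\wp(W)$. Write $R_S:=\bigcap_{i\in S}R_i$, with $R_\emptyset:=W\times W$. For a relation $Q$, write $Q(w):=\{u\mid (w,u)\in Q\}$.

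**Definition 2 (Language $\mathcal L$).** Formulas are generated by
$$\varphi,\psi,\chi ::= p\mid\neg\varphi\mid\varphi\wedge\psi\mid D_G\varphi\mid[S_\chi!]\varphi\qquad(p\in P).$$
The other Boolean connectives are abbreviations, and so is
$$D^\chi_G\varphi:=\big(\chi\to D_G(\chi\to\varphi)\big)\wedge\big(\neg\chi\to D_G(\neg\chi\to\varphi)\big).$$

The action $S_\chi!$ deletes an edge exactly when its endpoints disagree on $\chi$ and some agent in $S$ lacks that edge.

**Definition 3 (Operation and truth).** Truth-sets are defined recursively, for all models at once:
$$
\begin{aligned}
\|p\|^M&:=V(p), & \|\varphi\wedge\psi\|^M&:=\|\varphi\|^M\cap\|\psi\|^M,\\
\|\neg\varphi\|^M&:=W\setminus\|\varphi\|^M,\quad & \|D_G\varphi\|^M&:=\{w\mid R_G(w)\subseteq\|\varphi\|^M\}.
\end{aligned}
$$
For $\alpha=S_\chi!$, put $\|[\alpha]\varphi\|^M:=\|\varphi\|^{M^\alpha}$, where $M^\alpha=\langle W,R^\alpha,V\rangle$ has the relations
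$$R^\alpha_i:=R_i\cap(R_S\cup{\sim_\chi}).$$
Here $w\sim_\chi u$ means that both or neither of $w,u$ belong to $\|\chi\|^M$.

Write $\Psi\Vdash\varphi$ when, in every model, $\varphi$ is true at each world where all members of $\Psi$ are true.

**Axiom system.** Table 1 lists the system $\mathsf L$. Write $\Psi\vdash\varphi$ when $\psi_1\to(\cdots\to(\psi_n\to\varphi))$ is a theorem of $\mathsf L$ for some $n\ge0$ and $\psi_1,\dots,\psi_n\in\Psi$.

| Name | Axiom or rule |
|---|---|
| $\mathsf{PR}$ | all instances of propositional tautologies |
| $\mathsf{MP}$ | from $\vdash\varphi$ and $\vdash\varphi\to\psi$ infer $\vdash\psi$ |
| $\mathsf K_D$ | $D_G(\varphi\to\psi)\to(D_G\varphi\to D_G\psi)$ |
| $\mathsf M_D$ | $D_G\varphi\to D_H\varphi$, for $G\subseteq H$ |
| $\mathsf G_D$ | from $\vdash\varphi$ infer $\vdash D_G\varphi$ |
| $\mathsf A^p$ | $[\alpha]p\leftrightarrow p$ |
| $\mathsf A^\neg$ | $[\alpha]\neg\varphi\leftrightarrow\neg[\alpha]\varphi$ |
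| $\mathsf A^\wedge$ | $[\alpha] (\varphi\wedge\psi)\leftrightarrow([\alpha]\varphi\wedge[\alpha]\psi)$ |
| $\mathsf A^D$ | $[\alpha]D_G\varphi\leftrightarrow(D_{S\cup G}[\alpha]\varphi\wedge D^\chi_G[\alpha]\varphi)$ |
| $\mathsf{RE}$ | from $\vdash\varphi\leftrightarrow\psi$ infer $\vdash[\alpha]\varphi\leftrightarrow[\alpha]\psi$ |

*Table 1: The system $\mathsf L$, with $\alpha=S_\chi!$ an arbitrary action.*

**Theorem 1 (Velázquez-Quesada 2022).** *The system $\mathsf L$ is sound and strongly complete over the class of all models: for every $\Psi\cup\{\varphi\}\subseteq\mathcal L$,*
$$\Psi\vdash\varphi\quad\text{if and only if}\quad\Psi\Vdash\varphi.$$

## 3 Labellings of *every* model

**Definition 4 (Labelling).** Let $M=\langle W,R,V\rangle$ be a model. A map $h:\mathcal L\to\wp(W)$ *fits* $M$ when, for all atoms $p$, groups $G$ and formulas $\varphi,\psi\in\mathcal L$,

- (L1) $h(p)=V(p)$,
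- (L2) $h(\neg\varphi)=W\setminus h(\varphi)$,
- (L3) $h(\varphi\wedge\psi)=h(\varphi)\cap h(\psi)$,
- (L4) $h(D_G\varphi)=\{w\mid R_G(w)\subseteq h(\varphi)\}$.

It is a *labelling* of $M$ when, in addition,

- (L5) $\vdash\varphi\leftrightarrow\psi$ implies $h(\varphi)=h(\psi)$.

**Properties.** The first proposition computes the right-hand side of $\mathsf A^D$. It serves for both soundness and completeness.

**Proposition 1.** *Let $\alpha=S_\chi!$. Suppose that $h$ fits $M$ and $h(\chi)=\|\chi\|^M$. Then, for every group $G$ and formula $\theta$,*
$$h(D_{S\cup G}\theta\wedge D_G^\chi\theta)=\{w\mid R^\alpha_G(w)\subseteq h(\theta)\}.$$

*Proof.* Fix $w$. Let $\chi_w$ be $\chi$ if $w\in h(\chi)$, and $\neg\chi$ otherwise. By the assumption on $\chi$ and (L2), the $\sim_\chi$-class of $w$ is $h(\chi_w)$. Since $G\ne\emptyset$, Definition 3 gives $R_G^\alpha=R_G\cap(R_S\cup{\sim_\chi})$, and so
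$$R^\alpha_G(w)=R_{S\cup G}(w)\;\cup\;\big(R_G(w)\cap h(\chi_w)\big).$$
By (L4), the first set in this union is contained in $h(\theta)$ if and only if $w\in h(D_{S\cup G}\theta)$. By (L2)–(L4), the second is contained in $h(\theta)$ if and only if $w\in h(D_G(\chi_w\to\theta))$. This last condition is equivalent to $w\in h(D^\chi_G\theta)$: of the two implications forming $D^\chi_G\theta$, only the one with antecedent $\chi_w$ has its antecedent holding at $w$ under $h$. ∎

**Proposition 2.** *If $h$ is a labelling of $M$, then $h(\varphi)=\|\varphi\|^M$ for every $\varphi\in\mathcal L$.*

*Proof.* Use structural induction on $\varphi$, proving the claim *for all models and all their labellings simultaneously*. The cases of atoms, $\neg$, $\wedge$ and $D_G$ are immediate, because (L1)–(L4) are the corresponding clauses of Definition 3.

Let $\varphi=[\alpha]\psi$ with $\alpha=S_\chi!$, so that $\chi$ and $\psi$ are proper subformulas of $\varphi$. The inductive hypothesis for $\chi$ gives $h(\chi)=\|\chi\|^M$, so Proposition 1 applies. Define
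$$h'(\theta):=h([\alpha]\theta)\qquad\text{for every }\theta\in\mathcal L.$$
Then $h'$ is a labelling of $M^\alpha$. Indeed, by (L5), $h$ assigns the same set to the two sides of each recursion axiom, and hence
$$
\begin{aligned}
h'(p)&=h(p)=V(p) &&(\mathsf A^p),\\
h'(\neg\theta)&=h(\neg[\alpha]\theta)=W\setminus h'(\theta) &&(\mathsf A^\neg),\\
h'(\theta\wedge\eta)&=h([\alpha]\theta\wedge[\alpha]\eta)=h'(\theta)\cap h'(\eta) &&(\mathsf A^\wedge),\\
h'(D_G\theta)&=h(D_{S\cup G}[\alpha]\theta\wedge D^\chi_G[\alpha]\theta) &&(\mathsf A^D)\\
&=\{w\mid R^\alpha_G(w)\subseteq h'(\theta)\} &&(\text{Proposition 1}).
\end{aligned}
$$
These are (L1)–(L4) for $h'$ and $M^\alpha$. For (L5), if $\vdash\theta\leftrightarrow\eta$, then $\vdash[\alpha]\theta\leftrightarrow[\alpha]\eta$ by $\mathsf{RE}$, and so $h'(\theta)=h'(\eta)$.

The inductive hypothesis for $\psi$, applied to $M^\alpha$ and $h'$, now yields
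$$h([\alpha]\psi)=h'(\psi)=\|\psi\|^{M^\alpha}=\|[\alpha]\psi\|^M.\qquad∎$$

The inductive hypothesis is used only for $\chi$ and $\psi$, and never for the right-hand side of a recursion axiom. This is why the length of those right-hand sides is irrelevant, and why nested actions need no case of their own.

## 4 A labelling of *one* model

### 4.1 Maximal consistent sets with *tags*

A set $\Psi\subseteq\mathcal L$ is *consistent* when $\Psi\nvdash\bot$. From here on, $\Gamma$ and $\Delta$ range over maximal consistent sets. The following standard facts depend only on $\mathsf{PR}$ and $\mathsf{MP}$ (see Blackburn et al. 2001, Section 4.2).

- (F1) Each $\Gamma$ is closed under $\vdash$. It contains $\neg\varphi$ if and only if it omits $\varphi$, and it contains $\varphi\wedge\psi$ if and only if it contains both conjuncts.
- (F2) (Lindenbaum's lemma.) $\Psi\vdash\varphi$ if and only if $\varphi\in\Delta$ for every $\Delta\supseteq\Psi$.

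Write $\Gamma_G:=\{\varphi\mid D_G\varphi\in\Gamma\}$.

**Definition 5 (Tagged model).** The worlds of $M^*=\langle W,R,V\rangle$ are all pairs $(\Gamma,K)$ with $K$ a group. Put
$$R_i\big((\Gamma,K)\big):=\{(\Delta,H)\mid i\in H\text{ and }\Gamma_H\subseteq\Delta\},$$
$$h^*(\varphi):=\{(\Gamma,K)\mid\varphi\in\Gamma\},\qquad V(p):=h^*(p).$$

Thus the tag of a world names the agents whose edges may enter it. The domain is non-empty whenever a maximal consistent set exists, which is the only situation in which $M^*$ will be used.

**Proposition 3.** *The map $h^*$ is a labelling of $M^*$.*

*Proof.* Condition (L1) holds by definition, and (L2), (L3) and (L5) follow from (F1). For (L4), fix a world $w=(\Gamma,K)$ and a group $G$. Intersecting over $i\in G$ gives
$$R_G(w)=\{(\Delta,H)\mid G\subseteq H\text{ and }\Gamma_H\subseteq\Delta\}.$$
The first coordinates occurring in this set are exactly the sets $\Delta\supseteq\Gamma_G$. In one direction, $G\subseteq H$ implies $\Gamma_G\subseteq\Gamma_H$ by $\mathsf M_D$. In the other, take $H=G$. By (F2), therefore,
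$$R_G(w)\subseteq h^*(\varphi)\quad\text{if and only if}\quad\Gamma_G\vdash\varphi.$$

It remains to see that $\Gamma_G\vdash\varphi$ if and only if $D_G\varphi\in\Gamma$. From right to left this is trivial. Conversely, suppose $\vdash\psi_1\to(\cdots\to(\psi_n\to\varphi))$ with every $D_G\psi_k\in\Gamma$. By $\mathsf G_D$, the set $\Gamma$ contains this theorem prefixed with $D_G$. Then $n$ uses of $\mathsf K_D$ remove the antecedents one at a time, leaving $D_G\varphi\in\Gamma$. ∎

By Propositions 2 and 3, the formulas true at $(\Gamma,K)$ in $M^*$ are exactly the members of $\Gamma$. This gives completeness (Appendix A.1).

**Example 1.** To see what the tags do, let $A=\{a,b\}$ and suppose that $\Gamma_{\{a\}}=\Gamma_{\{b\}}=\Delta$ while $D_A\bot\in\Gamma$. So each agent considers only $\Delta$-worlds possible, but no world is possible for both. The ordinary canonical model makes $\Delta$ a common successor of $\Gamma$, which falsifies $D_A\bot$. In $M^*$, agent $a$ reaches only $(\Delta,\{a\})$ and agent $b$ reaches only $(\Delta,\{b\})$, so $D_A\bot$ is true.

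### 4.2 Other completeness proofs in the literature

Velázquez-Quesada (2022) follows the inside-out reduction method of Plaza (1989) and Gerbrandy (1999). The proof uses a translation with nine clauses and two numerical measures ordered lexicographically. Three inductions show that subformulas are smaller, that the translation terminates in the static language, and that it preserves provable equivalence. Strong completeness is then transferred from the static logic, where it is taken as known. The measures can be avoided, in a familiar way, by nesting two structural inductions: one removes a single modality in front of a static formula, and the other removes all modalities. That version still needs the transfer and the static theorem, with its own model and its own induction. Here Proposition 2 does the work of all these inductions.

The closest precedents for Proposition 2 concern public announcements. Wang and Cao (2013) avoid reduction by treating announcements as ordinary modalities of a canonical model, and then matching this auxiliary semantics with the intended one. Balbiani and van Ditmarsch (2014) prove a direct truth lemma for arbitrary announcement logic by induction on a tailored complexity ordering. They also show that $\{\theta\mid[\chi]\theta\in x\}$ is a maximal consistent theory whenever $x$ is one containing $\chi$. The passage from $h$ to $h'$ is this same device, applied at all worlds together. As they explain, the earlier truth lemma of Balbiani et al. (2008), which carried a sequence of announcements through the induction, lacked an inductive hypothesis for the announced formulas and was repaired by enlarging the complexity measure. The step taken here is to quantify over all labelled models. No sequence of past actions then has to be recorded, and an updated model never has to be compared with the canonical one.

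For the static logic, the classical method unravels a canonical pseudo-model into a tree. Wáng and Ågotnes (2020) simplify it by building the tree directly, with worlds given by finite paths of maximal consistent sets and groups. Definition 5 can be read as their model for arbitrary relations, with each path cut down to its last set and its last group. Their paths also handle frame classes such as S5, which Theorem 1 does not involve. Copying worlds to obtain the right intersections is an old idea (see Gargov and Passy 1990), and no priority is claimed for it. The last paragraph of the proof of Proposition 3 is the textbook argument for normal modalities.

## 5 Coda: sharing *everything*

The original paper states three further completeness theorems. One is for the static language. Another is for the actions $S!$, in which the agents in $S$ share all their information, so that $R_i^{S!}:=R_i\cap R_S$. The last is for the single action $A!$. In the two dynamic cases, the system is Table 1 with $\alpha$ ranging over the relevant actions and with $\mathsf A^D$ replaced by
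$$[S!]D_G\varphi\leftrightarrow D_{S\cup G}[S!]\varphi.$$
In the static case, the system consists of the first five lines of the table. The same proof covers all three.

**Theorem 2.** *Each of these three systems is sound and strongly complete, for its own language, over the class of all models.*

## 6 Summary and further research lines

Strong completeness for topic-based communication over arbitrary relational models follows from two facts, one for each half of Table 1. The static half makes membership a labelling of the tagged model. The dynamic half turns a labelling of a model into a labelling of its update, and this forces every labelling to coincide with truth.

Two directions are not covered here.

- The tagged model is not in general reflexive, symmetric or transitive. Restricted classes of models would need another construction, as well as attention to whether the action preserves the class.
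- The proof of Proposition 2 uses a recursion axiom for each static operator. Common knowledge and quantification over communication (Galimullin and Velázquez-Quesada 2023) would need further arguments.

## A Appendix

### A.1 Proof of Theorem 1

**Soundness.** The principles $\mathsf{PR}$, $\mathsf{MP}$, $\mathsf K_D$ and $\mathsf G_D$ are sound because the connectives are classical and $D_G$ is the box of the relation $R_G$. Axiom $\mathsf M_D$ is valid because $G\subseteq H$ implies $R_H\subseteq R_G$. Axioms $\mathsf A^p$, $\mathsf A^\neg$ and $\mathsf A^\wedge$ are valid because $M^\alpha$ has the same worlds and valuation as $M$. Rule $\mathsf{RE}$ preserves validity because $M^\alpha$ is again a model.

For $\mathsf A^D$, note that $\|\cdot\|^M$ fits $M$ by Definition 3. Proposition 1 with $\theta=[\alpha]\varphi$ then shows that the truth-set of the axiom's right-hand side is
$$\{w\mid R^\alpha_G(w)\subseteq\|\varphi\|^{M^\alpha}\}=\|D_G\varphi\|^{M^\alpha}=\|[\alpha]D_G\varphi\|^M.$$
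So every theorem is valid, and $\Psi\vdash\varphi$ implies $\Psi\Vdash\varphi$.

**Completeness.** Suppose $\Psi\nvdash\varphi$. By (F2), some maximal consistent $\Gamma\supseteq\Psi$ omits $\varphi$. By Propositions 2 and 3, the formulas true at the world $(\Gamma,A)$ of $M^*$ are exactly the members of $\Gamma$. That world satisfies $\Psi$ and falsifies $\varphi$, so $\Psi\nVdash\varphi$. ∎

### A.2 Proof of Theorem 2

Read Definitions 4 and 5 in the language and system at hand. Proposition 3 uses only the first five lines of Table 1, so it is unchanged.

For the static system, omit the dynamic case of Proposition 2 and the dynamic part of the soundness proof. For $\alpha=S!$, including $S=A$, one has $R^\alpha_G=R_{S\cup G}$. Hence, for every $h$ that fits $M$, condition (L4) gives
$$h(D_{S\cup G}\theta)=\{w\mid R^\alpha_G(w)\subseteq h(\theta)\}.$$
Use this identity in place of Proposition 1, both in Proposition 2 (where there is now no topic to consider) and in Appendix A.1. ∎

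## References

P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi and T. de Lima (2008). 'Knowable' as 'known after an announcement'. *Review of Symbolic Logic* 1(3), 305–334.

P. Balbiani and H. van Ditmarsch (2014). A simple proof of the completeness of APAL. arXiv:1409.2612.

P. Blackburn, M. de Rijke and Y. Venema (2001). *Modal Logic*. Cambridge University Press.

H. van Ditmarsch, W. van der Hoek and B. Kooi (2007). *Dynamic Epistemic Logic*. Springer.

R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi (1995). *Reasoning about Knowledge*. MIT Press.

R. Galimullin and F. R. Velázquez-Quesada (2023). (Arbitrary) partial communication. In *Proceedings of AAMAS 2023*.

G. Gargov and S. Passy (1990). A note on Boolean modal logic. In P. Petkov (ed.), *Mathematical Logic*. Plenum Press.

J. Gerbrandy (1999). *Bisimulations on Planet Kripke*. PhD thesis, University of Amsterdam.

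J. Hintikka (1962). *Knowledge and Belief*. Cornell University Press.

J. A. Plaza (1989). Logics of public communications. In *Proceedings of the 4th International Symposium on Methodologies for Intelligent Systems*, 201–216.

F. R. Velázquez-Quesada (2022). Communication between agents in dynamic epistemic logic. arXiv preprint, October 2022.

Y. Wang and Q. Cao (2013). On axiomatizations of public announcement logic. *Synthese* 190, 103–134.

Y. N. Wáng and T. Ågotnes (2020). Simpler completeness proofs for modal logics with intersection. arXiv:2004.02120.
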